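# Effective Support and the Price of Local Privacy in Adversarial Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Known regret bounds for private adversarial Markov decision processes (MDPs) contain a term that adapts to the cumulative effective support $C_M$ of the transition function. Under local differential privacy (LDP), this term is dominated by a privacy cost that ignores the transitions. We ask whether the privacy cost can adapt too. For $X$ states, $A$ actions, horizon $H$, $K$ episodes and privacy budget $\varepsilon\le1$, we show under mild size conditions that the minimax regret over MDPs with $C_M\le C$ is
$$\widetilde\Theta\Big(H\sqrt{XAK}/\varepsilon+H\,(C^2XA)^{1/3}(K/\varepsilon)^{2/3}\Big).$$
This holds for both full-information and bandit feedback, until the rate reaches $HK$ or comes within a factor $\sqrt H$ of the worst-case lower bound $HX\sqrt{AK}/\varepsilon$. An efficient algorithm that uses one fixed randomizer and does not know $C$ loses at most a further factor $H$.

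## 1 INTRODUCTION

In locally private reinforcement learning (RL), each episode belongs to a user who reveals only a randomized report of her trajectory. Bai et al. [2024] studied this model with adversarial losses. Their regret bounds have a problem-dependent term $HC_M\sqrt K$, where $C_M$ vanishes for deterministic dynamics and never exceeds $X\sqrt A$.

Their bounds also have a privacy term of at least $H^2X^2A\sqrt K/\varepsilon$, which dominates on every MDP when $\varepsilon\le1$. Simple dynamics therefore bring no improvement. This raises the question we study: *what is a small effective support worth to a locally private learner?*

One might expect $C_M$ to replace $X\sqrt A$ in the privacy term, as it does in the statistical term. This is false, because rare transitions contribute little to $C_M$ but are very hard to observe through privacy noise. The correct rate is $H\rho_C$, where
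$$\rho_C:=\max\big\{\sqrt{XAK}/\varepsilon,\ (C^2XA)^{1/3}(K/\varepsilon)^{2/3}\big\}.$$
We make three contributions.

1. We define the *private support* $s(P)$, which measures the branching of a transition function at the resolution that LDP allows. An efficient algorithm adapts to $s(P)$, and hence to $C_M$, from bandit feedback. It also improves both LDP bounds of Bai et al. [2024] in the worst case.
2. Given a bound $s$ with $s(P)\le s\le XA/H$, a second algorithm has regret $\widetilde{\mathcal O}(H\sqrt{sXAK}/\varepsilon)$.
3. We prove a matching lower bound for $s\le X$. It allows full-information feedback and adaptively chosen randomizers.

| Result | Losses and feedback | Regret under $\varepsilon$-LDP |
|---|---|---|
| Bai et al. [2024] | adversarial, full | $H^2X^2A\sqrt K/\varepsilon$ |
| Bai et al. [2024] | adversarial, bandit | $H^2X^4A\sqrt K/\varepsilon$ |
| Richard [2026] | stochastic, bandit | $H^2X^2\sqrt{AK}/\varepsilon$ |
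| Theorem 3.1, any MDP | adversarial, bandit | $H^{3/2}X^2\sqrt{AK}/\varepsilon$ |
| Theorem 3.1, $C$ unknown | adversarial, bandit | $H^2\rho_C$ |
| Theorem 4.1, $C$ known | adversarial, bandit | $H\rho_C$ |
| Theorem 5.2, lower bound | adversarial, full | $H\rho_C$ |

Table 1: Bounds for $\varepsilon\le1$, omitting logarithms. The last three rows concern MDPs with $C_M\le C$, in the ranges given in Theorem 5.3.

### 1.1 RELATED WORK

Garcelon et al. [2021] introduced LDP regret minimization in tabular MDPs and proved a lower bound using a tree of actions. Qiao and Wang [2023] sharpened the non-private part of the upper bound. For time-homogeneous MDPs with $S$ states, Richard [2026] proved the bounds $\Omega(HS\sqrt{AK}/\varepsilon)$ and $\widetilde{\mathcal O}(H^2S^2\sqrt{AK}/\varepsilon)$. For fixed randomizers, arXiv:2612.20637 strengthens the horizon dependence of that lower bound. The privacy terms in these works do not depend on the transition function. We borrow from Richard the ideas of sampling a deterministic policy and rounding rewards to bits. Our main hard instance combines his random contexts with the trees of Garcelon et al.

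Effective support is due to Bourel et al. [2020]. We use the occupancy-measure framework of Zimin and Neu [2013] and Rosenberg and Mansour [2019], with a log-barrier as in Lee et al. [2020]. Lower confidence kernels appear in Jin et al. [2023] and Zhang [2026], and truncated trajectories in Li and Tsuchiya [2026]. The last two papers obtain the non-private minimax rate $\widetilde\Theta(H\sqrt{XAK})$ for large $K$.

## 2 PRELIMINARY

### 2.1 ADVERSARIAL MDPS

The $X$ states form layers $\mathcal X_0=\{x_0\},\mathcal X_1,\dots,\mathcal X_H=\{x_H\}$, and there are $A\ge2$ actions. A *pair* is $e=(x,a)$ with $x\ne x_H$. The unknown transition function $P(\cdot|e)$ is supported on the next layer. An oblivious adversary fixes losses $\ell_k(e)\in[0,1]$ for $k=1,\dots,K$.

The occupancy measure $q^{P,\pi}(e)$ is the probability that policy $\pi$ visits $e$. The same forward recursion defines it for sub-stochastic kernels. For fixed $P$, the occupancy measures form the convex hull of those of deterministic policies. If the agent plays $\pi_k$ in episode $k$, we write $q_k=q^{P,\pi_k}$ and
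$$\mathcal R_K=\sum_{k=1}^K\langle q_k-q^*,\ell_k\rangle,$$
where $q^*$ belongs to the best fixed policy. Throughout, $0<\varepsilon\le1$ and $K\ge XA/\varepsilon^2$. We set
$$\tau=\sqrt{XA/(\varepsilon^2K)}\le1,\qquad L=9\ln(XAK).$$
Tildes on $\mathcal O,\Omega,\Theta$ hide powers of $L$.

#### 2.1.1 Effective Support and Private Support

Following Bai et al. [2024], let
$$C_e=\Big(\sum_{x'}\sqrt{P(x'|e)(1-P(x'|e))}\Big)^2,\qquad C_M=\sum_{h=0}^{H-1}\Big(\sum_{e\in\mathcal X_h\times\mathcal A}C_e\Big)^{1/2}.$$
Fix a most likely successor $m(e)$ of each pair, and put $\lambda(e)=1-P(m(e)|e)$. We call $(e,m(e))$ a *main* transition and every other $(e,x')$ a *side* transition.

**Definition 2.1 (Private support)** *Let $\theta(s)=\tau/\sqrt s$ and*
$$\Psi_P(\theta)=\max_\pi\sum_{(e,x')\text{ side}}\min\{q^{P,\pi}(e)P(x'|e),\theta\}.$$
*The private support $s(P)$ is the smallest real $s\ge1$ with $\Psi_P(\theta(s))\le s\,\theta(s)$.*

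For example, if only $N$ side transitions have positive probability, then $s(P)\le\max\{1,N\}$.

The function $\Psi_P(\theta)$ is continuous in $(P,\theta)$ and nondecreasing in $\theta$, while $\Psi_P(\theta)/\theta$ is nonincreasing. Thus, for $s\ge s(P)$ and $t>0$,
$$\Psi_P(t)\le s\max\{t,\theta(s)\},\qquad \frac{XA}{\varepsilon^2\theta(s)}=Ks\,\theta(s)=\frac{\sqrt{sXAK}}{\varepsilon}.\tag{2.1}$$
The next lemma is proved in Appendix A.

**Lemma 2.2** *Let $\theta,t>0$.*

*(a) $\Psi_P(\theta)\le C_M\sqrt\theta$. Hence $C_M\le C$ implies $s(P)\le s_C:=\max\{1,(C^2/\tau)^{2/3}\}$.*

*(b) Let $\pi$ be deterministic, let $U$ be a set of states, and let $p(x)$ be the probability that $x$ is the first state of $U$ visited. Then $\sum_{x\in U}\min\{p(x),\theta\}\le\theta+\Psi_P(\theta)$. In particular,*
$$F_P(\theta):=\max_{\pi\text{ deterministic}}\sum_e\min\{q^{P,\pi}(e),\theta\}\le H(\theta+\Psi_P(\theta)).$$

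*(c) If $T\le K$ and the numbers $b_k(e)\ge0$ satisfy $\sum_{k\le T}b_k(e)\le Kt$ for every $e$, then*
$$\sum_{k\le T}\sum_{(e,x')\text{ side}}\min\{q_k(e)P(x'|e),b_k(e)\}\le K\Psi_P(t).$$

### 2.2 LOCAL DIFFERENTIAL PRIVACY IN ADVERSARIAL MDPS

The record $S_k$ of user $k$ contains her trajectory and either the losses along it (bandit feedback) or all of $\ell_k$ (full information).

**Definition 2.3 (LDP)** *A randomizer $\mathcal M$ is $\varepsilon$-LDP if $\mathbb P[\mathcal M(S)\in O]\le\exp(\varepsilon)\,\mathbb P[\mathcal M(S')\in O]$ for all records $S,S'$ and events $O$. An $\varepsilon$-LDP algorithm chooses $\pi_k$ and an $\varepsilon$-LDP randomizer $\mathcal M_k$ from earlier messages and its own randomness. It observes only $\mathcal M_k(S_k)$.*

Our users describe their records by small sets of *items*. Section 5.1 constructs a Privatizer with the following property.

**Assumption 2.4 (Private reports)** *Given a budget $\varepsilon'\le1$ and a set $I$ of at most $n$ items from a finite universe, the Privatizer returns an $\varepsilon'$-LDP vector $Z$ with $\mathbb E[Z(i)]=\mathbb I\{i\in I\}$ and $Z(i)\in\{-\sigma,\sigma\}$. Here $1\le\sigma\le4\sqrt n/\varepsilon'$.*

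Write $\mathbb E_k$ for expectation given the history before episode $k$. Write $\mathbb E'_k$ when we also condition on the agent's random choices in episode $k$.

We use Theorem 1 of Abbasi-Yadkori et al. [2011] in dimension one. It says that predictable weights $w_j$ and conditionally $\sigma$-sub-Gaussian noise $\zeta_j$ satisfy, with probability at least $1-\delta$ and for all $k$,
$$\Big|\sum_{j<k}w_j\zeta_j\Big|\le\sigma\sqrt{V_k\ln(V_k/\delta^2)},\qquad V_k=1+\sum_{j<k}w_j^2.$$
For $w_j\in[0,1]$ and $\delta=(XAK)^{-4}$, this gives
$$\Big|\sum_{j<k}w_j\big(Z_j(i)-\mathbb E'_j[Z_j(i)]\big)\Big|\le\sigma\sqrt{LV_k}\qquad(k\le K).\tag{2.2}$$
Each algorithm uses at most $4X^2AK$ such sums. Let $T$ be the largest $k\le K$ such that all of them satisfy (2.2) at every index up to $k$. The event $\{k\le T\}$ is determined before episode $k$, and $\mathbb P[T<K]\le1/(HK)$.

### 2.3 A COMMON TEMPLATE

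Both algorithms maintain compact convex sets $\Omega_1\supseteq\Omega_2\supseteq\cdots$ of $[0,1]$-valued vectors indexed by pairs, and thresholds $1\ge\theta_1\ge\theta_2\ge\cdots>0$. After episode $k$, they form a vector $Y_k$ supported on a set $D_k$, with $|Y_k(e)|\le2\sigma$. With $\gamma=1/(XAK)$, they run Follow-the-Regularized-Leader:
$$\widehat q_k=\operatorname*{argmin}_{q\in\Omega_k}\ \sum_{j<k}\langle\widehat\ell_j,q\rangle+\frac{4\sigma^2}{\theta_k}\sum_e\ln\frac{1+\gamma}{q(e)+\gamma},\qquad\widehat\ell_k(e)=\frac{Y_k(e)}{\widehat q_k(e)+\gamma}.\tag{2.3}$$
Put $\Lambda=4\sigma^2XAL$ and $\mathrm{Bias}_k=\langle q_k,\ell_k\rangle-\sum_e\mathbb E'_k[Y_k(e)]$. Appendix A proves the following bound.

**Lemma 2.5** *Suppose that, whenever $k\le T$, we have $q^*\in\Omega_k$ and $\mathbb E_k[Y_k(e)]\le\widehat q_k(e)\ell_k(e)$ for all $e$. Then*
$$\mathbb E[\mathcal R_K]\le2+\mathbb E\Big[\frac\Lambda{\theta_T}+\sum_{k\le T}\big(\theta_k|D_k|+\mathrm{Bias}_k\big)\Big].$$

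## 3 UNKNOWN-SUPPORT SETTING

Our first algorithm is *Private Lower Occupancy Policy Search* (Private-LOPS). It maintains a sub-stochastic lower bound $\underline P_k$ on $P$, starting from $\underline P_1=0$. It reads a loss report only where this bound certifies enough visiting probability, so noise on the other pairs costs nothing. Episode $k$ has four steps.

1. Solve (2.3) over $\Omega_k=\{q^{P',\pi}:P'\ge\underline P_k\}$, where $P'$ ranges over transition functions and $\pi$ over policies. This is a convex program, with the flow constraints and the linear constraints $q(e,x')\ge\underline P_k(x'|e)q(e)$. Let $\widehat\pi_k$ be the policy of the solution. Draw $\pi_k(x)\sim\widehat\pi_k(\cdot|x)$ independently over states, and set $g_k=q^{\underline P_k,\pi_k}$.

2. For each transition $(e,x')$ she takes, the user includes the items $e$ and $(e,x')$. She also includes $(e,+)$ with probability $1-\ell_k(e)$. She sends the Privatizer's output $Z_k$, with $n=3H$ and budget $\varepsilon$.

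3. Set $D_k=\{e:g_k(e)\ge\theta_k\}$ and $Y_k(e)=\mathbb I\{e\in D_k\}\big(g_k(e)-Z_k(e,+)\big)$. The thresholds are
$$\theta_k=\frac{\Lambda}{\Lambda+\sum_{j<k}f_j},\qquad f_j=\sum_e\min\{g_j(e),\theta_j\}.$$

4. Update the lower bound. For each $e$, use weights $w_j=g_j(e)$ to define $V_k(e)$ as in (2.2), together with
$$\widetilde N_k(e)=\sum_{j<k}w_jZ_j(e),\quad\widetilde N_k(e,x')=\sum_{j<k}w_jZ_j(e,x'),\quad E_k(e)=\sigma\sqrt{LV_k(e)}.$$
Set
$$\underline P_{k+1}(x'|e)=\max\Big\{\underline P_k(x'|e),\ \frac{\widetilde N_{k+1}(e,x')-E_{k+1}(e)}{\max\{\widetilde N_{k+1}(e),0\}+E_{k+1}(e)}\Big\}.$$
If a row would sum to more than one, keep the old row.

**Theorem 3.1** *Under Assumption 2.4, for every $P$ and with $s=s(P)$, Private-LOPS satisfies*
$$\mathbb E[\mathcal R_K]\le\widetilde{\mathcal O}\Big(\frac{H^2\sqrt{sXAK}}{\varepsilon}+\frac{H^{3/2}s\sqrt K}{\varepsilon}\Big).$$
*If each pair has at most $G\le X$ successors, it also satisfies $\mathbb E[\mathcal R_K]\le\widetilde{\mathcal O}(H^{3/2}GX\sqrt{AK}/\varepsilon)$.*

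**Proof** We consider only episodes $k\le T$.

*Confidence bounds.* Fix $(e,x')$, suppress these arguments, and let $N_k=\sum_{j<k}g_j(e)q_j(e)$. By (2.2), the numerator used to define $\underline P_k$ lies in $[PN_k-2E_k,PN_k]$. The denominator lies in $[N_k,N_k+2E_k]$. Hence $\underline P_k\le P$, no row is rejected, $g_k\le q_k$, and $q^*\in\Omega_k$. It follows that $N_k\ge V_k-1$, so
$$0\le P-\underline P_k\le\frac{4E_k}{N_k+2E_k}\le4\sigma\sqrt{L/V_k}.\tag{3.1}$$

*Loss estimates.* Since $g_k\le q_k$, we have entrywise
$$\mathbb E'_k[Y_k]=\mathbb I_{D_k}\cdot\big(g_k-q_k(1-\ell_k)\big)\le g_k\ell_k.$$
No trajectory repeats a state, so $\mathbb E_k[g_k]=q^{\underline P_k,\widehat\pi_k}\le\widehat q_k$. Lemma 2.5 therefore applies. Moreover,
$$\mathrm{Bias}_k=\sum_{e\notin D_k}q_k(e)\ell_k(e)+\sum_{e\in D_k}\big(q_k(e)-g_k(e)\big)\le H-\sum_{e\in D_k}g_k(e).$$
Let $\mu_k=\sum_{e,x'}g_k(e)(P-\underline P_k)(x'|e)$ be the total mass lost by $g_k$. Every layer has $g_k$-mass at least $1-\mu_k$. Consequently,
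$$\theta_k|D_k|+\mathrm{Bias}_k\le f_k+H-\|g_k\|_1\le f_k+H\mu_k.$$

*Thresholds.* Fix $\theta\in(0,1]$, and let $k_0\le T$ be the last episode with $\theta_{k_0}\ge\theta$. Then $\sum_{k<k_0}f_k\le\Lambda/\theta-\Lambda$ and $f_{k_0}\le H\le\Lambda$. For $k>k_0$ we have $f_k\le F_P(\theta)$. Thus $\sum_kf_k\le\Lambda/\theta+KF_P(\theta)$. Since $\Lambda/\theta_T\le\Lambda+\sum_kf_k$,
$$\mathbb E[\mathcal R_K]\le2+\frac{3\Lambda}\theta+2KF_P(\theta)+H\,\mathbb E\sum_{k\le T}\mu_k.\tag{3.2}$$

*Lost mass.* Put $b_k(e)=4\sigma g_k(e)\sqrt{L/V_k(e)}$. The inequality $z\le2\ln(1+z)$ on $[0,1]$ gives
$$\sum_kb_k(e)^2\le32\sigma^2L\ln(1+K)\le W:=32\sigma^2L^2,\qquad\sum_kb_k(e)\le\sqrt{KW}.$$
By (3.1), the transition $(e,x')$ contributes at most $\min\{q_k(e)P(x'|e),b_k(e)\}$ to $\mu_k$. For main transitions we use
$$\min\{q_k(e),b_k(e)\}\le\min\{q_k(e),\theta\}+b_k(e)^2/\theta.\tag{3.3}$$
For side transitions we use Lemma 2.2(c). Together,
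$$\sum_{k\le T}\mu_k\le KF_P(\theta)+XAW/\theta+K\Psi_P\big(\sqrt{W/K}\big).$$
Take $\theta=\theta(s)$, so that $F_P(\theta)\le2Hs\theta$ by Lemma 2.2(b). Since $\Lambda\le XAW$ and $W=\widetilde{\mathcal O}(H/\varepsilon^2)$, the first claim follows from (3.2) and (2.1).

For the second claim, apply (3.3) to every successor and use $F_P(\theta)\le X\theta$. This gives $\sum_k\mu_k\le G(KX\theta+XAW/\theta)$. Take $\theta=\sqrt{AW/K}$. If this exceeds one, the claim follows from $\mathcal R_K\le HK$. ∎

## 4 KNOWN-SUPPORT-BOUND SETTING

Private-LOPS pays for a confidence interval at every layer, even along deterministic paths. Given $s\ge s(P)$, *Private Probing Policy Search* (Private-PROPS) avoids this by considering only models of private support at most $s$. Such a model has few places that need checking, and a second message with just two items checks them.

Fix $\theta_k=\theta=\theta(s)$. Each user sends two messages with budget $\varepsilon/2$ each:

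- $Z_k$ has $n=3H$ and amplitude $\sigma=\mathcal O(\sqrt H/\varepsilon)$.
- $Z'_k$ has $n=2$ and amplitude $\sigma'=\mathcal O(1/\varepsilon)$.

Put $E=\sigma\sqrt{LK}$. Every pair is *new*, *tracked* or *settled*. It has a level $\kappa(e)$ and possibly a guess $\widehat m(e)$ of its main successor. Initially every pair is new, with $\kappa(e)=1$ and no guess. Episode $k$ has four steps.

**1. Model and policy.** Let $\mathcal P_k$ consist of the transition functions $P'$ satisfying:

- $s(P')\le s$;
- $P'(\widehat m(e)|e)\ge1-\kappa(e)$ whenever $e$ has a guess;
- $\big|\sum_{j<i}(Z_j(e,x')-P'(x'|e)Z_j(e))\big|\le2E$ for all $i\le k$ and all $(e,x')$.

If this set is empty, play arbitrarily from now on. Otherwise let $\overline P_k$ be its entrywise maximum. Solve (2.3) over
$$\Omega_k=\operatorname{conv}\{q^{P',\pi}:P'\in\mathcal P_k,\ \pi\text{ deterministic}\}.$$
Draw $(P_k,\pi_k)$ from a convex decomposition of $\widehat q_k$, so that $g_k=q^{P_k,\pi_k}$ has mean $\widehat q_k$.

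**2. Probes.** For a new pair, let $p_k(e)$ be the probability under $(P_k,\pi_k)$ that $e$ is the first new pair visited. For a tracked pair, let $p_k(e)=g_k(e)(1-P_k(\widehat m(e)|e))$. A new or tracked pair is *probed* if $p_k(e)\ge\theta$.

**3. Reports.** The user completes her episode and puts all visited $e$ and $(e,x')$ in the first message. She then scans her trajectory from the start, doing the following at each transition $(e,x')$ until the scan stops.

- (i) Add $(e,-)$ to the first message with probability $\ell_k(e)$.
- (ii) If $e$ is probed, add $e$ to the second message with probability $\kappa(e)$. For probed $e$, also add $(e,x')$ if $e$ is new, or $(e,\mathrm{off})$ if $e$ is tracked and $x'\ne\widehat m(e)$.
- (iii) Stop if $e$ is new or if (ii) added an item.
- (iv) Otherwise stop with probability $1-P_k(x'|e)/\overline P_k(x'|e)$, where $0/0=0$.

**4. Updates.** Set $D_k=\{e:g_k(e)\ge\theta\}$ and $Y_k(e)=\mathbb I\{e\in D_k\}Z_k(e,-)$.

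For each pair, the episodes in which it is probed are divided into *phases*. Suppose the current phase has $r$ episodes so far. Let $\widetilde Q$ and $\widetilde Q(i)$ be the sums of $Z'_j(e)$ and $Z'_j(e,i)$ over them, and put $E'=\sigma'\sqrt{L(r+1)}$. The phase ends when $\widetilde Q\ge32E'$, with the following outcome.

- A new pair with $\widetilde Q(x')/\widetilde Q\ge7/8$ for some $x'$ becomes tracked, with $\widehat m(e)=x'$ and $\kappa(e)=1/4$.
- A tracked pair with $\widetilde Q(\mathrm{off})/\widetilde Q\le1/4$ has its level halved.
- In every other case the pair becomes settled, keeping its level and any guess.

**Theorem 4.1** *Under Assumption 2.4, if $s(P)\le s$, Private-PROPS satisfies*
$$\mathbb E[\mathcal R_K]\le\widetilde{\mathcal O}\Big(\frac{H\sqrt{sXAK}}{\varepsilon}+\frac{H^{3/2}s\sqrt K}{\varepsilon}\Big).$$
*The first term dominates when $s\le XA/H$.*

**Proof** Again take $k\le T$. Given the agent's choices, let $q_k^\circ(e)$ be the probability that the scan reaches $e$, and let $\nu_k$ be the probability that it is stopped by (iii) or (iv).

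*Invariants.* We show by induction that
$$e\text{ has a guess}\Rightarrow\widehat m(e)=m(e)\text{ and }\lambda(e)\le\kappa(e),\qquad e\text{ is settled}\Rightarrow\lambda(e)\ge\kappa(e)/16.\tag{4.1}$$
In a phase, put $Q=\kappa(e)\sum_jq_j^\circ(e)$. The conditional means of the terms of $\widetilde Q$ sum to $Q$. Those of $\widetilde Q(i)$ sum to $\alpha Q$, where $\alpha=P(i|e)$ for a new pair and $\alpha=\lambda(e)/\kappa(e)\le1$ for a tracked pair. When the phase ends, (2.2) gives
$$|\widetilde Q(i)/\widetilde Q-\alpha|\le2E'/\widetilde Q\le1/16.$$
Each of the three outcomes therefore preserves (4.1).

By (4.1) and (2.2), $P\in\mathcal P_k$. Let $N_k(e)=\sum_{j<k}q_j(e)$. Every $P'\in\mathcal P_k$ satisfies $|P'-P|(x'|e)\,N_k(e)\le4E$. Hence
$$(\overline P_k-P_k)(x'|e)\le\min\Big\{1,\frac{8E}{N_k(e)}\Big\}\le\beta_k(e):=\frac{9E}{1+N_k(e)},\qquad\sum_kq_k(e)\beta_k(e)\le18EL.\tag{4.2}$$

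*Loss estimates.* A scan at $e$ continues to $x'$ with probability at most $(PP_k/\overline P_k)(x'|e)\le P_k(x'|e)$. Thus $q_k^\circ\le\min\{q_k,g_k\}$. For new pairs, also $q_k^\circ(e)\le p_k(e)$. It follows that $\mathbb E'_k[Y_k]=\mathbb I_{D_k}q_k^\circ\ell_k\le g_k\ell_k$, so Lemma 2.5 applies. Lemma 2.2(b), applied to $P_k$, gives
$$\theta|D_k|+\mathrm{Bias}_k\le\sum_e\min\{g_k(e),\theta\}+\|q_k-q_k^\circ\|_1\le2Hs\theta+H\nu_k.\tag{4.3}$$

*Number of probes.* Over new pairs, $\sum\min\{p_k(e),\theta\}\le(1+s)\theta$ by Lemma 2.2(b). For tracked pairs, $\widehat m(e)$ is the main successor under $P_k$, so the corresponding sum is at most $\Psi_{P_k}(\theta)\le s\theta$. Hence at most $3s$ pairs are probed. The values $p_k(e)$ of the unprobed new or tracked pairs sum to at most $3s\theta$.

*Stopping probability.* Rule (iii) stops the scan at a probed pair with probability at most $2\kappa(e)q_k^\circ(e)$. At an unprobed new pair this probability is at most $p_k(e)$. Rule (iv) stops it at $(e,x')$ with probability at most
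$$q_k^\circ(e)\min\{P(x'|e),\ \beta_k(e),\ 1-P_k(x'|e)\}.$$
Side transitions thus contribute at most
$$c_k:=\sum_{(e,x')\text{ side}}q_k(e)\min\{P(x'|e),\beta_k(e)\}.$$
By (4.1), a main transition contributes at most:

- $\kappa(e)q_k^\circ(e)$ if $e$ is tracked and probed;
- $p_k(e)$ if $e$ is tracked and unprobed;
- $q_k(e)\min\{\beta_k(e),16\lambda(e)\}$ if $e$ is settled. These terms sum to at most $16c_k$.

Therefore
$$\nu_k\le3\sum_{e\text{ probed}}\kappa(e)q_k^\circ(e)+3s\theta+17c_k.\tag{4.4}$$

*Summation.* Consider a phase with $r\ge1$ episodes up to time $T$. It had not ended before the last of them, so $Q\le33\sigma'\sqrt{Lr}+1\le34\sigma'\sqrt{Lr}$. A phase that ends before episode $T$ has $\kappa(e)K\ge Q\ge31E'\ge1$. Each pair therefore has at most $1+\log_2K\le L$ phases. The lengths of all phases sum to at most $3sK$, so Cauchy–Schwarz gives
$$\sum_{k\le T}\sum_{e\text{ probed}}\kappa(e)q_k^\circ(e)\le34\sigma'L\sqrt{3sXAK}.$$
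Finally, Lemma 2.2(c), (4.2) and (2.1) give $\sum_kc_k\le s(K\theta+18EL)$. Insert these bounds in (4.4), then use (4.3), Lemma 2.5 and (2.1). ∎

## 5 PRIVACY AND REGRET GUARANTEES

### 5.1 ACHIEVING LDP USING A SIGN PRIVATIZER

We use a variant of the hypercube mechanism of Duchi et al. [2018]. Pad $I$ with dummy items to size $n$, and draw independent uniform signs $\xi_i$ for all items. Draw $y\in\{-1,1\}$ with
$$\mathbb E[y\mid\xi]=\tanh(\varepsilon'/2)\operatorname{sign}\Big(\sum_{i\in I}\xi_i\Big),\qquad\operatorname{sign}(0)=0.$$
Output $Z=\sigma y\xi$, where $\sigma=n/(a_n\tanh(\varepsilon'/2))$ and $a_n=\mathbb E|\xi_1+\dots+\xi_n|$.

**Lemma 5.1** *This Privatizer satisfies Assumption 2.4. Both algorithms are $\varepsilon$-LDP, and Private-LOPS uses the same randomizer in every episode.*

**Proof** The law of $\xi$ does not depend on $I$. Given $\xi$, each value of $y$ has probability between $(1-t)/2$ and $(1+t)/2$, where $t=\tanh(\varepsilon'/2)$. The ratio of these bounds is $\exp(\varepsilon')$.

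By symmetry, $\mathbb E[y\xi_i]=ta_n/n$ for $i\in I$. By independence, it is zero otherwise. Hölder's inequality with the second and fourth moments gives $a_n\ge\sqrt{n/3}$. Since $t\ge0.46\varepsilon'$, we get $1\le\sigma\le4\sqrt n/\varepsilon'$.

Choosing $I$ randomly from the record preserves privacy, and two independent $\varepsilon/2$-LDP messages compose to $\varepsilon$-LDP. ∎

### 5.2 MINIMAX REGRET

Let $d=\lceil\log_2X\rceil$, and assume in this subsection that $4d\le H\le X/8$. Appendix B proves the following lower bounds.

**Theorem 5.2** *Fix any $\varepsilon$-LDP algorithm with full-information or bandit feedback.*

*(a) For $1\le s\le\min\{X,\tau^{-2}\}$, its expected regret is $\Omega(H\sqrt{sXAK}/\varepsilon)$ on some MDP with $s(P)\le s$ and $C_M\le s^{3/4}\tau^{1/2}$. The loss function can be fixed and known.*

*(b) Its expected regret is $\Omega(H\sqrt{XAK}/(\varepsilon d))$ on some MDP with known deterministic transitions.*

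**Theorem 5.3 (Problem-dependent Regret under LDP)** *Let $\mathcal R^*(C)$ be the minimax expected regret of $\varepsilon$-LDP algorithms over MDPs with $C_M\le C$, under either feedback model. Then*
$$\mathcal R^*(C)\ge\widetilde\Omega\big(H\min\{\rho_C,\ X\sqrt{AK}/\varepsilon,\ K\}\big).$$
*If $s_C\le\min\{X,XA/H\}$, then*
$$\mathcal R^*(C)=\widetilde\Theta\big(H\min\{\rho_C,K\}\big).$$
*Whenever $s_C\le X$, Private-LOPS has regret $\widetilde{\mathcal O}(H^2\rho_C)$ on this class without knowing $C$.*

**Proof** Note that $\rho_C=\sqrt{s_CXAK}/\varepsilon$. The upper bounds follow from Lemma 2.2(a), Theorems 3.1 and 4.1, and $\mathcal R_K\le HK$.

If $C^2<\tau$, the lower bound is Theorem 5.2(b). Otherwise apply Theorem 5.2(a) with $s=\min\{s_C,X,\tau^{-2}\}$, for which $s^{3/4}\tau^{1/2}\le C$. ∎

### 5.3 FURTHER DISCUSSIONS

For every $C>0$, the lower bound becomes $\Omega(HX\sqrt{AK}/\varepsilon)$ once $K\ge\max\{X^4/C^4,X^2\}A/\varepsilon^2$. For $C=0$, the rate is $\widetilde\Theta(H\sqrt{XAK}/\varepsilon)$. Thus no guarantee of the form $\widetilde{\mathcal O}(\mathrm{poly}(H,C_M)\sqrt{XAK}/\varepsilon)$ is possible.

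The full-information Local Privatizer of Bai et al. [2024] adds Laplace noise of scale $3H/\varepsilon$ to each loss entry. That scale hides changes to about $H$ entries, whereas two loss functions can differ everywhere. Theorem 5.2(b) shows that protecting the whole function costs a factor $\sqrt{XA}$ even when $P$ is known. Table 1 quotes their bounds as stated, and our proofs do not use them.

## 6 CONCLUSION AND FUTURE WORK

A small effective support does reduce the price of local privacy, at a rate governed by $C_M^{2/3}K^{2/3}$. In the range of Theorem 5.3, this rate is tight in every parameter up to logarithms.

Three questions remain. First, the algorithm with optimal horizon dependence needs a support bound and adaptive randomizers, and we do not have an efficient implementation of it. Second, our bounds differ by up to $\sqrt{H/A}$ when $XA/H<s_C\le X$. Third, when $s_C>X$, the lower bound is already $H\min\{X\sqrt{AK}/\varepsilon,K\}$, and we do not close the gap in that worst-case regime.

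## A OMITTED DETAILS FOR THE ANALYSIS

**Proof of Lemma 2.2** (a) For $p\in[0,1]$, we have $\sqrt p\le\sqrt{p(1-p)}+p^{3/2}$. Each side probability of $e$ is at most $1-\lambda(e)$, so their $3/2$ powers sum to at most
$$\lambda(e)\sqrt{1-\lambda(e)}\le\sqrt{\lambda(e)(1-\lambda(e))}.$$
The right side is the main transition's term in $\sqrt{C_e}$. Hence $\sum_{x'\ne m(e)}\sqrt{P(x'|e)}\le\sqrt{C_e}$. Using $\min\{u,\theta\}\le\sqrt{u\theta}$ and Cauchy–Schwarz in each layer,
$$\Psi_P(\theta)\le\sqrt\theta\max_\pi\sum_e\sqrt{q^{P,\pi}(e)C_e}\le C_M\sqrt\theta.$$
Finally, $C\sqrt{\theta(s)}\le s\theta(s)$ exactly when $s\ge(C^2/\tau)^{2/3}$.

(b) Extend $p(x)$ to all states as the probability of reaching $x$ with no earlier visit to $U$. For $x'\ne x_0$,
$$p(x')=\sum_{x\notin U\cup\{x_H\}}p(x)P(x'|x,\pi(x)).$$
The map $u\mapsto\min\{u,\theta\}$ is subadditive. Separating main and side transitions gives
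$$\sum_x\min\{p(x),\theta\}\le\theta+\sum_{x\notin U}\min\{p(x),\theta\}+\Psi_P(\theta).$$
Cancel the terms outside $U$. For the last claim, take $U=\mathcal X_h$ and sum over $h<H$.

(c) A sum of minima is at most the minimum of the sums. The left side is therefore at most $K\sum_{\text{side}}\min\{\bar q(e)P(x'|e),t\}$, where $\bar q=T^{-1}\sum_{k\le T}q_k$. By convexity, $\bar q$ is an occupancy measure of $P$. ∎

**Proof of Lemma 2.5** Let $\Phi_k$ be the objective in (2.3), and put $\eta_k=\theta_k/(4\sigma^2)$. For $q\in\Omega_k$, write $t_e=(q(e)+\gamma)/(\widehat q_k(e)+\gamma)$ and $y_e=\eta_kY_k(e)$, so $|y_e|\le1/2$. First-order optimality, followed by minimization over each $t_e>0$, gives
$$\begin{aligned}\Phi_k(q)-\Phi_k(\widehat q_k)+\langle\widehat\ell_k,q-\widehat q_k\rangle&\ge\eta_k^{-1}\sum_e\big[(1+y_e)(t_e-1)-\ln t_e\big]\\&\ge\eta_k^{-1}\sum_e\big[\ln(1+y_e)-y_e\big]\\&\ge-\eta_k^{-1}\sum_ey_e^2\ \ge\ -\theta_k|D_k|.\end{aligned}$$
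Apply this with $q=\widehat q_{k+1}$ for $k<T$, and with $q=q^*$ for $k=T$. The logarithmic sum in (2.3) lies in $[0,XAL]$, and its coefficient is nondecreasing. Telescoping yields
$$\sum_{k\le T}\langle\widehat\ell_k,\widehat q_k-q^*\rangle\le\Lambda/\theta_T+\sum_{k\le T}\theta_k|D_k|.$$

On $\{k\le T\}$, we have $\mathbb E_k[\widehat\ell_k]\le\ell_k\le1$. Since $\langle\widehat\ell_k,\widehat q_k\rangle=\sum_eY_k(e)-\gamma\sum_e\widehat\ell_k(e)$,
$$\mathbb E_k\langle\widehat\ell_k,\widehat q_k-q^*\rangle\ge\mathbb E_k\big[\langle q_k-q^*,\ell_k\rangle-\mathrm{Bias}_k\big]-1/K.$$
Sum over $k\le T$ and take expectations. The episodes after $T$ contribute at most $HK\,\mathbb P[T<K]\le1$. ∎

## B MISSING DETAILS FOR SECTION 5

The next lemma is an Assouad-type argument using the LDP contraction of Duchi et al. [2018]. Its combination with Bessel's inequality in part (b) follows the approach of Acharya et al. [2023].

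Consider instances indexed by $v\in\{0,1,\dots,B\}^J$, with $B\ge2$ and losses that are i.i.d. across episodes. Let $v^{j\to b}$ be $v$ with coordinate $j$ set to $b$. Let $\mathbb E_{v,\pi}$ denote expectation over one record, drawn from a finite set.

**Lemma B.1** *Suppose there are numbers $u(\pi;j,b)\ge0$ with $\sum_{b=1}^Bu(\pi;j,b)\le1$, and constants $\Gamma,\Delta>0$, such that:*

*(i) under $v$, the expected loss of $\pi$ exceeds the optimum by at least $\Gamma\sum_{j:v_j\ne0}(1-u(\pi;j,v_j))$;*

*(ii) for every $v$, $\pi$ and $[0,1]$-valued function $f$ of the record,*
$$\sum_{j:v_j=0}\sum_{b=1}^B\big(\mathbb E_{v^{j\to b},\pi}f-\mathbb E_{v,\pi}f\big)^2\le\Delta^2.$$

*If $K\varepsilon^2\Delta^2\le JB/144$, every $\varepsilon$-LDP algorithm has expected regret at least $\Gamma JK/8$ on some instance.*

**Proof** Fix an episode's policy and randomizer, and let $M_v$ be the law of its message under $v$. Let $\phi_z(S)$ be the density of the message given record $S$, with respect to $M_v$. Then $\mathbb E_{v,\pi}\phi_z=1$. By privacy, $\phi_z\ge\exp(-\varepsilon)$, and its values lie in an interval of length $\exp(\varepsilon)-1$. Bounding KL divergence by $\chi^2$ divergence gives
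$$\mathrm{KL}(M_v\|M_{v'})\le\exp(\varepsilon)\,\mathbb E_{z\sim M_v}\big(\mathbb E_{v',\pi}\phi_z-\mathbb E_{v,\pi}\phi_z\big)^2.$$
Now use (ii), the bound $\exp(\varepsilon)(\exp(\varepsilon)-1)^2\le9\varepsilon^2$, and the chain rule. The laws $\mathbb P_v$ of the agent's whole transcript satisfy
$$\sum_{j:v_j=0}\sum_b\mathrm{KL}(\mathbb P_v\|\mathbb P_{v^{j\to b}})\le9K\varepsilon^2\Delta^2\le JB/16.$$

Draw the coordinates of $v$ independently, each equal to zero with probability $1/2$ and otherwise uniform on $\{1,\dots,B\}$. Put
$$\delta_j=\mathbb E\Big[\sum_b\mathrm{KL}(\mathbb P_v\|\mathbb P_{v^{j\to b}})\ \Big|\ v_j=0\Big].$$
Then $\sum_j\delta_j\le JB/8$. Pinsker's and Jensen's inequalities give
$$\mathbb E\Big[\frac1K\sum_ku(\pi_k;j,v_j)\ \Big|\ v_j\ne0\Big]\le\frac1B+\sqrt{\frac{\delta_j}{2B}}.$$
The average of the right side over $j$ is at most $3/4$. By (i), the average regret is at least $\Gamma JK/8$. Comparing with the best policy in hindsight can only increase it, so some $v$ and some fixed loss sequence attain this bound. ∎

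**Proof of Theorem 5.2** It suffices to treat full information.

A *selector* with $n$ leaves is a deterministic binary tree whose levels, counted from the leaves, have $\lceil n/2^i\rceil$ states. It has depth $\lceil\log_2n\rceil$ and at most $3n$ states. Its $B=nA$ leaf-action pairs are its *arms*.

Both constructions use $J\le X/8$ selectors with $n=\lfloor X/(6J)\rfloor$. They occupy at most $X/2$ states and have depth at most $d-2$. Also $JB\ge XA/12$, so the condition on $\Delta$ in Lemma B.1 holds whenever $\Delta\le\tau/42$. The other parts of each construction use at most $2H\le X/4$ states. Any remaining states are unreachable and have deterministic transitions.

(a) Take $J=\lceil s/16\rceil\le s$ and $p=\theta(s)/42$, so $Jp\le1/42$. Add a good chain and a bad chain, both running deterministically to $x_H$. The loss is zero on the good chain and one elsewhere.

Action $1$ at $x_0$ leads to each selector's root with probability $p$, and otherwise to the bad chain. Other actions at $x_0$ lead to the bad chain. In selector $j$, arm $v_j$ leads to the good chain and all other arms lead to the bad chain. If $v_j=0$, no arm is good.

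Only $(x_0,1)$ is stochastic. Hence $\Psi_P(\theta(s))\le Jp\le s\theta(s)$, and
$$C_M\le J\sqrt p+\sqrt{Jp}\le2s\sqrt p\le s^{3/4}\tau^{1/2}.$$

Define $u(\pi;j,b)$ so that $p\,u(\pi;j,b)$ is the probability of playing arm $b$ of selector $j$. This does not depend on $v$. A good arm saves at least $H-d\ge3H/4$ units of loss, so (i) holds with $\Gamma=3pH/4$.

When $v_j=0$, the records under $v$ and $v^{j\to b}$ can be coupled to agree unless that arm is played. Their total variation distance is thus at most $p\,u(\pi;j,b)$. Therefore (ii) holds with $\Delta^2=Jp^2\le(\tau/42)^2$. Lemma B.1 gives regret at least
$$3pHJK/32=\Omega(HK\tau\sqrt s)=\Omega(H\sqrt{sXAK}/\varepsilon).$$

(b) Place $J=\lfloor H/d\rfloor$ selectors in series, starting at $x_0$. Every arm leads to the next root, and the arms of the last selector lead to a chain ending at $x_H$. Put $p=\tau/42$. Arm losses are independent Bernoulli variables of mean $1/2$, except that arm $v_j$ of selector $j$ has mean $1/2-p$. All other losses are zero.

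Let $u(\pi;j,b)$ be the probability of playing arm $b$ of selector $j$. Then (i) holds with $\Gamma=p$. Under $v$, the functions $\chi_{j,b}=1-2\ell(j,b)$ with $v_j=0$ are centered and orthonormal. The likelihood ratio of $v^{j\to b}$ to $v$ is $1+2p\chi_{j,b}$. By Bessel's inequality, the sum in (ii) is
$$4p^2\sum_{j:v_j=0}\sum_b\big(\mathbb E_{v,\pi}[f\chi_{j,b}]\big)^2\le4p^2\operatorname{Var}(f)\le p^2.$$
Lemma B.1 gives regret at least $pJK/8=\Omega(H\sqrt{XAK}/(\varepsilon d))$. ∎
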